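# Stationary policies for fully-observable Markov decision processes are hard to approximate within $n^{c\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mundhenk, Goldsmith and Lusena showed that, unless P = NP, an optimal stationary policy for a finite-horizon partially-observable Markov decision process with nonnegative rewards cannot be ε-approximated for any $\varepsilon<1$. We show that partial observability is not needed, and that the hardness under full observability is superpolynomial. For *fully-observable* processes with $n$ states and horizon $n$, approximating the optimal stationary policy within a factor $n^{c\log n}$ is NP-hard, for an absolute constant $c>0$. Two actions, fair coins and a single reward of 1 suffice. For acyclic processes of this kind, a variant of the reduction determines the best possible exponent of the ratio in terms of the branching depth. Superpolynomial hardness persists if the algorithm may use memory and still has to compete only with stationary policies. For any constant number of memory states the factor $n^{c\log n/\log\log n}$ is NP-hard. Unless NP has quasi-polynomial time algorithms, even $2^{(\log n)^{\beta}}$ memory states, for any $\beta<1$, do not yield a polynomial factor.

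## 1 Introduction

A delivery robot has to reach a loading dock before the dock closes. Its moves have random outcomes, but its sensors are perfect and it always knows where it is. It has no clock, and its control program is a table with one command for each location, that is, a *stationary policy*. Can we efficiently find a table whose chance of success is comparable to that of the best table? Does the task become easier if we may add some memory to the robot?

The robot's world is a fully-observable Markov decision process (MDP) with a finite horizon. For partially-observable processes (POMDPs), Mundhenk, Goldsmith and Lusena [12, Theorems 3.3 and 5.1] showed that the stationary policy existence problem is NP-complete (see also Littman [8]). They concluded that no ε-approximation exists unless P = NP, even with nonnegative rewards. Their reduction uses observations to force equal actions in different states, and it separates value 0 from value 1. Neither feature carries over to MDPs. A policy may act differently in every state, and with nonnegative rewards, positivity of the value can be decided in NL [12, Theorem 3.1]. The complexity of optimal stationary policies for MDPs is singled out in [12] as an open problem.

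We prove the following for MDPs with $n$ states and nonnegative rewards.

- It is NP-hard to approximate the optimal stationary policy within a factor $n^{c\log n}$ (Theorem 4.2). This is our main result.
- For acyclic goal-reaching processes whose successful trajectories branch at most $b$ times on fair coins, the factor $2^b$ can be achieved, and $2^{(1-\delta)b}$ is NP-hard for every $\delta>0$ (Theorem 4.3).
- Superpolynomial factors remain hard if the algorithm may output a randomized policy with memory (Theorem 5.2).

The published lower bounds that we know for this problem are much weaker. Lusena, Goldsmith and Mundhenk [9, Theorem 5.1] proved that additive approximation is P-hard. Chatterjee and Doyen [3, Theorem 2] proved that the exact threshold problem is NP-complete, already for deterministic processes. Their reduction separates the values $N+1$ and $N+2$ for a graph with $N$ vertices. Gan and Mandal [4] obtain constant-error hardness for stationary policies in a model with additional constraints. Li, Wang and Yang [7] and Zhang, Ji and Du [16] study the different question of how well stationary policies can imitate time-dependent ones. Tseng's approximation algorithms [15], which are mentioned in [12], do not conflict with our results. They rely on contraction assumptions, and the word "stationary" there describes the process rather than a restriction on the policy.

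Our reductions use the elapsed time as a register which the policy cannot read and which the horizon tests once. This register holds only $O(\log n)$ bits. If each copy of a hard instance gets its own part of the register, the resulting gap is polynomial. The main step is to check $\Theta(\log n)$ copies, each with a polynomial gap, while spending only one additional bit of the register on each copy.

Several ingredients have earlier sources. Representing the vertices of a graph by crossing paths in a half grid comes from hardness proofs for disjoint paths [5, 10]. Running copies in series to widen a gap is used in [9]. Section 5 uses convexity to make one equation enforce many, an idea that goes back to Behrend [2]. It combines this with an adaptive search for a slope, as in lower bounds for learning halfspaces [11], and with the standard device of guessing a short message between two provers.

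Section 2 contains the definitions. Section 3 shows how the horizon can test an equation. The main theorem is proved in Section 4, and policies with memory are treated in Section 5.

## 2 Definitions and Preliminaries

We use the standard notions of complexity theory [13]. Logarithms are to base 2.

### 2.1 Markov Decision Processes

An MDP is a tuple $M=(\mathcal S,s_0,\mathcal A,t,r)$, given by explicit tables. It has $n=|\mathcal S|$ states, initial state $s_0$ and action set $\mathcal A$. Action $a$ in state $s$ earns the integer reward $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$, a binary fraction.

We call $M$ a *goal MDP* if

- it has two actions, and all transition probabilities are in $\{0,\frac12,1\}$,
- it has an absorbing state $F$, and a state $T$ from which both actions lead to $F$, and
- both actions earn reward 1 in $T$, and all other rewards are 0.

An MDP with such a state $F$ is called *acyclic* if the loop at $F$ is its only cycle.

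### 2.2 Policies and Performances

A *stationary policy* is a function $\mathcal S\to\mathcal A$. An *$m$-memory policy* has $m$ memory states, one of which is initial. In each step it draws an action and a new memory state from a distribution that depends only on the current state and the current memory state. Algorithms output such policies as tables of rationals. The 1-memory policies are the randomized stationary policies.

The *performance* $\mathrm{perf}(M,h,\pi)$ of $\pi$ for horizon $h$ is the expected sum of the rewards earned at times $0,\dots,h-1$. In a goal MDP it is the probability of reaching $T$ by time $h-1$. We write $\mathrm{val}(M,h)$ for the largest performance of a stationary policy.

An *approximation within factor $R$* is a polynomial time algorithm which outputs a policy $\pi$ with
$$\mathrm{perf}(M,h,\pi)\ \ge\ \mathrm{val}(M,h)/R .$$
Unless we say otherwise, $\pi$ must be stationary. An ε-approximation in the sense of [12] achieves the constant factor $1/(1-\varepsilon)$.

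Our hard instances are of two types.

- *Type A:* $M$ is an acyclic goal MDP, and a horizon $h\le n$ is part of the input.
- *Type B:* $M$ is a goal MDP whose only cycles are self-loops, and $h=n$.

Type B follows the convention of [9, 12] that the horizon is the number of states. Some cycles are needed under this convention, since otherwise the horizon never cuts off a trajectory. For $h\le n$, the performance of a given policy can be computed exactly in polynomial time by matrix multiplication.

### 2.3 Networks

A *network* $\mathcal N$ is a finite directed acyclic multigraph with an integer weight $w(e)$ on each edge. All nodes are reachable from a *start node*. Exactly one node, the *end node*, has no outgoing edge. Every other node has one or two outgoing edges, and a node with two is either a *choice node* or a *chance node*. The *size* of $\mathcal N$ is the maximum of 2, the number of edges, and all $|w(e)|$. Thus weights are measured in unary.

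A *run* is a path from the start node to the end node. A fair coin selects the edge at a chance node, and the policy selects it at a choice node. The run is *balanced* if its weights sum to 0. We write $\mathrm{bal}(\mathcal N,\pi)$ for the probability of a balanced run under $\pi$.

A stationary policy for $\mathcal N$ fixes one edge at each choice node. An $m$-memory policy draws that edge from a distribution depending on the node and the memory state. After every edge of the run, it draws a new memory state from a distribution depending on that edge and the old memory state.

### 2.4 Two Hard Problems

We rely on two published results. Let $\alpha(G)$ be the size of a largest independent set of the graph $G$.

**Theorem 2.1** (Zuckerman [17, Theorem 1.1 and its proof], derandomizing Håstad [6]) *For every $\varepsilon>0$ it is NP-hard to distinguish $N$-vertex graphs with $\alpha(G)\ge N^{1-\varepsilon}$ from those with $\alpha(G)\le N^{\varepsilon}$.*

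We may assume that $N$ is a sufficiently large power of 2. To see this, apply the theorem with $\varepsilon/2$ and pad to the next power of 2 with vertices adjacent to all others. This does not change $\alpha(G)$.

A *projection game* $\Gamma$ consists of a bipartite graph $(V_1,V_2,E)$ in which all vertices of $V_1$ have the same degree, an alphabet $\Sigma$, an integer $q\ge2$, and a map $p_{vv'}:\Sigma\to\{0,\dots,q-1\}$ for each edge $(v,v')$. Its value $\mathrm{val}(\Gamma)$ is the largest fraction of edges with $p_{vv'}(A_1(v))=A_2(v')$, over all labelings $A_1:V_1\to\Sigma$ and $A_2:V_2\to\{0,\dots,q-1\}$. We write $|\Gamma|$ for the length of its explicit description.

**Theorem 2.2** (the PCP theorem [1] with parallel repetition [14]) *There is a constant $0<\gamma\le1$ with the following property. From a 3CNF formula $\phi$ of length $s\ge2$ and an integer $\tau\ge1$, one can compute in time $s^{O(\tau)}$ a projection game with $q=2^\tau$. Its value is 1 if $\phi$ is satisfiable, and at most $2^{-\gamma\tau}$ otherwise.*

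## 3 Testing an equation with the horizon

If weights are turned into delays, the horizon rejects runs whose weight is too large. With nonnegative rewards it cannot reject runs whose weight is too small. We handle those by making fast trajectories risky.

**Lemma 3.1** *Let $\mathcal N$ be a network of size $Z$, and let $K\ge1$ be an integer. For each of the types A and B one can compute, in time polynomial in $Z$ and $K$, an instance $(M,h)$ of that type with $O(Z^6K)$ states and a rational $\rho>0$ such that the following holds. Every $m$-memory policy $\pi$ for $M$ induces an $m$-memory policy $\pi'$ for $\mathcal N$ with*
$$\rho\cdot\mathrm{bal}(\mathcal N,\pi')\ \le\ \mathrm{perf}(M,h,\pi)\ \le\ \rho\cdot\bigl(\mathrm{bal}(\mathcal N,\pi')+2^{-K}\bigr).\tag{1}$$
*Every stationary policy for $\mathcal N$ is induced by a stationary policy for $M$.*

**Proof** Put $u=192Z^3(K+2)$. Number the nodes consecutively in topological order, beginning with 0, and let $\nu(v)\le Z$ be the number of $v$. For an edge $e$ from $v$ to $v'$ let $\lambda(e)=Z\cdot(\nu(v')-\nu(v))$. Then $|w(e)|\le Z\le\lambda(e)\le Z^2$. The sum of $\lambda$ along a run is the same number $\Lambda\le Z^2$ for all runs.

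The nodes of $\mathcal N$ become states. The start node is $s_0$, the end node is $T$, and we add the state $F$. Each edge $e$ is replaced by a chain of
$$u\,(4\lambda(e)+w(e))$$
transitions through new inner states. At a choice node the action selects a chain, and at a chance node a fair coin does. Elsewhere both actions have the same effect.

In the chain for $e$ we declare $u(\lambda(e)-w(e))$ inner states to be *risky*. This is possible because that number lies between 0 and $2u\lambda(e)$, while the chain has at least $3u\lambda(e)-1$ inner states. A risky state moves to $F$ with probability $\frac12$ and otherwise moves along the chain. The other inner states move along the chain with probability 1.

So far there are at most $5uZ^3+Z+2\le 6uZ^3$ states. We add unreachable states leading to $F$ until there are exactly $n_0=6uZ^3$.

The induced policy $\pi'$ chooses edges as $\pi$ chooses chains. Its memory update for $e$ is the update that $\pi$ makes over the whole chain, conditioned on entering that chain and not falling to $F$. Clearly every stationary policy for $\mathcal N$ arises from a stationary policy in this way.

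Let $p_w$ be the probability that the run under $\pi'$ has total weight $w$, so that $p_0=\mathrm{bal}(\mathcal N,\pi')$. The coins at risky states are independent of the policy. Hence in $M$ a run of weight $w$
$$\text{takes } u(4\Lambda+w)\text{ steps and survives with probability }2^{-u(\Lambda-w)}.\tag{2}$$

*Type A.* Take $h=4u\Lambda+1\le n_0$. By (2),
$$\mathrm{perf}(M,h,\pi)=2^{-u\Lambda}\sum_{w\le0}p_w2^{uw}.$$
Since $u\ge K$, this gives (1) with $\rho=2^{-u\Lambda}$.

*Type B.* Here the horizon leaves spare time, which we consume by a random wait. Put
$$x=n_0-1-4u\Lambda,\qquad L=3x+1 .$$
Note that $u\le x\le 6uZ^3$. Insert a path of $L$ *waiting states* in front of $T$, so that the chains which ended in $T$ now end in the first waiting state. Each waiting state stays where it is with probability $\frac12$ and otherwise advances. The horizon is $h=n=n_0+L\le4n_0=O(Z^6K)$.

The wait lasts $L+Y$ steps, where $Y$ is independent of the run and
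$$\Pr[Y=y]=\binom{L-1+y}{y}2^{-L-y}\qquad(y\ge0).$$
A surviving run of weight $w$ earns the reward iff $Y\le x-uw$. For integers $y\ge0$ and $z$ define
$$a_y=\binom{L-1+y}{y}4^{-y},\qquad g(z)=\sum_{0\le y\le z}2^{y-z}a_y .$$
Then $\Pr[Y\le z]=2^{z-L}g(z)$, and (2) gives
$$\mathrm{perf}(M,n,\pi)=2^{x-u\Lambda-L}\sum_w p_w\,g(x-uw).\tag{3}$$

**Claim 1** *If $|z-x|\ge u$, then $g(z)\le2^{-K}g(x)$.*

We have $a_y/a_{y-1}=(3x+y)/(4y)$, so $a_x$ is a largest term of the sequence. For $y\ge x+u/4$, using $u\le x$,
$$\frac{a_y}{a_{y-1}}\le1-\frac{3u}{16x+4u}\le1-\frac u{8x}.$$
For $1\le y\le x-u/4$,
$$\frac{a_{y-1}}{a_y}=1-\frac{3(x-y)}{3x+y}\le1-\frac u{8x}.$$
Moreover $u/(8x)\ge1/(48Z^3)$. If $|y-x|\ge u/2$, then at least $u/4$ of these ratios lie between $x$ and $y$, and so
$$a_y\le\Bigl(1-\frac1{48Z^3}\Bigr)^{u/4}a_x\le2^{-K-2}a_x .$$
The coefficients $2^{y-z}$ sum to at most 2. Hence these terms contribute at most $2^{-K-1}a_x$ to $g(z)$.

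Terms with $|y-x|<u/2$ occur in $g(z)$ only if $z\ge x+u$, and then $z-y>u/2$. They contribute at most $2^{-u/2}a_x\le2^{-K-1}a_x$. Since $g(x)\ge a_x$, the claim follows. □

By (3) and Claim 1, the inequalities (1) hold with $\rho=2^{x-u\Lambda-L}g(x)$. This number is computable in polynomial time. ∎

## 4 Nonapproximability

We now construct a network of polynomial size whose optimum is the $(\log N)$-th power of the independence ratio of a given graph.

**Lemma 4.1** *From a graph $G$ with $N=2^k\ge2$ vertices one can compute in polynomial time a network $\mathcal N(G)$ of size $O(k^2N^3)$ with*
$$\max_\pi\ \mathrm{bal}(\mathcal N(G),\pi)=\bigl(\alpha(G)/N\bigr)^k .$$
*The maximum may be taken over stationary or over randomized stationary policies. Every run passes exactly $k^2$ chance nodes.*

**Proof** Informally, each vertex gets a track, and two tracks share a choice node when their vertices are adjacent. The run is placed on a random track and is supposed to stay on it. At a shared node a stationary policy can serve only one of the two tracks. We repeat this experiment $k$ times, and choose the weights so that changes of track in different experiments cannot compensate for each other.

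Formally, let the vertices of $G$ be $1,\dots,N$. A *block* has the following nodes:

- an *entry* $(0,v)$, a *diagonal node* $(v,v)$ and an *exit* $(v,N+1)$ for each vertex $v$, and
- a *crossing* $(i,j)$ for each edge $\{i,j\}$ of $G$ with $i<j$.

*Track $v$* is the following directed path. It begins at $(0,v)$, visits the crossings $(i,v)$ in increasing order of $i$, and arrives at $(v,v)$. It then visits the crossings $(v,j)$ in increasing order of $j$ and ends at $(v,N+1)$. A crossing $(i,j)$ has one outgoing edge on track $i$ and one on track $j$. It is a choice node.

The block begins with a complete binary tree of chance nodes, of depth $k$, whose leaves are the entries. Every exit has one edge to the final node of the block. Each track edge increases one coordinate and preserves the other, so the block is acyclic.

**Claim 2** *If a path from $(0,a)$ to $(e,N+1)$ visits a diagonal node, then $a\le e$. If in addition $a=e$, then the path is track $a$.*

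Suppose the path visits $(v,v)$. The second coordinate never decreases, so $a\le v$. The first coordinate never decreases, so $v\le e$. If $a=e$, then the second coordinate equals $v$ up to the diagonal node, and the first coordinate equals $v$ from there on. The only such path is track $v$. □

The network $\mathcal N(G)$ consists of $k$ blocks in series, numbered $d=0,\dots,k-1$. The final node of each block is the root of the next. Put $Q=kN$ and $\mu_d=Q+2^dQ^2$. In block $d$,

- the edge entering $(0,v)$ has weight $-v$,
- the edge leaving $(v,v)$ has weight $\mu_d$,
- the edge leaving $(v,N+1)$ has weight $v-\mu_d$,

and all other edges have weight 0. There are $O(kN^2)$ edges, and the weights have absolute value $O(k^2N^3)$.

**Claim 3** *A run is balanced iff it follows a single track in every block.*

A run that follows track $v$ in block $d$ collects $-v+\mu_d+v-\mu_d=0$ there. This proves one direction.

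Now consider a balanced run. Suppose that in block $d$ it enters at $(0,a_d)$, leaves at $(e_d,N+1)$, and visits $z_d$ diagonal nodes, where $0\le z_d\le N$. Its weight is $X_0+QX_1+Q^2X_2$, where
$$X_0=\sum_d(e_d-a_d),\qquad X_1=\sum_d(z_d-1),\qquad X_2=\sum_d2^d(z_d-1).$$
Both $|X_0|$ and $|X_1|$ are less than $Q$. Since the weight is 0, reduction modulo $Q$ gives $X_0=0$. In the same way $X_1=0$, and then $X_2=0$. The last two equations say that
$$\sum_dz_d=k\qquad\text{and}\qquad\sum_dz_d2^d=2^k-1 .$$

Thus $2^k-1$ is written as a sum of exactly $k$ powers of 2. If two of these were equal, then repeatedly merging equal powers would write $2^k-1$ as a sum of fewer than $k$ distinct powers of 2. This contradicts its binary expansion. Hence all $z_d\le1$, and therefore all $z_d=1$.

Claim 2 now applies in every block and shows that every summand of $X_0$ is nonnegative. As $X_0=0$, all summands vanish. By Claim 2 again, the run follows a single track in every block. □

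Fix a stationary policy $\pi$. Let $I_d$ be the set of vertices $v$ such that $\pi$, started at $(0,v)$ in block $d$, follows track $v$ to its exit. The entries of the blocks are uniform and independent, so Claim 3 gives
$$\mathrm{bal}(\mathcal N(G),\pi)=\prod_d\frac{|I_d|}N .$$
If $i<j$ are adjacent, then $\pi$ leaves the crossing $(i,j)$ on only one of the two tracks. Hence each $I_d$ is independent, and the product is at most $(\alpha(G)/N)^k$.

Conversely, let $I$ be a largest independent set. Each crossing lies on the track of at most one vertex of $I$. A policy that selects this track whenever it exists attains the bound.

Finally, a run visits no node twice. A randomized stationary policy may therefore draw all its choices in advance. It is a mixture of stationary policies and cannot exceed their maximum. ∎

**Theorem 4.2** *There is a constant $c>0$ such that the optimal stationary policy for fully-observable MDPs with nonnegative rewards, $n$ states and horizon $n$ can be approximated within factor $n^{c\log n}$ if and only if* P = NP.

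*The hardness holds for instances of type B, and also for instances of type A. It persists if randomized stationary policies are allowed, or if only the value is to be approximated.*

**Proof** Stationary policies can be guessed and evaluated in polynomial time, and their performances have polynomially many bits. If P = NP, binary search on the performance followed by prefix search on the policy finds an optimal one.

For the converse, fix $\varepsilon>0$ and let $G$ be an instance of Theorem 2.1 with $N=2^k$ vertices. Apply Lemma 3.1, for either type, to $\mathcal N(G)$ with $K=k^2$. This takes polynomial time. The resulting MDP has $n=O(k^{14}N^{18})$ states, so $\log n\le19k$ for large $N$. By (1) and Lemma 4.1:

- if $\alpha(G)\ge N^{1-\varepsilon}$, some stationary policy has performance at least $\rho\,2^{-\varepsilon k^2}$;
- if $\alpha(G)\le N^{\varepsilon}$, every randomized stationary policy has performance at most $\rho\,(2^{-(1-\varepsilon)k^2}+2^{-k^2})\le2\rho\,2^{-(1-\varepsilon)k^2}$.

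The quotient of the two bounds is
$$2^{(1-2\varepsilon)k^2-1}.\tag{4}$$
Take $\varepsilon=\frac18$ and $c=1/(2\cdot19^2)$. For large $k$ the quotient exceeds $2^{k^2/2}\ge n^{c\log n}$. An approximation of the value within factor $n^{c\log n}$ therefore distinguishes the two cases. So does an approximately optimal policy, because we can compute its performance. ∎

In particular, no polynomial factor can be achieved unless P = NP. Since MDPs are POMDPs, Theorem 4.2 contains Theorem 5.1 and Corollary 5.2 of [12].

The reduction obtains almost the largest gap that its random branching permits. In a goal MDP, call a state-action pair a *fork* if it has two distinct successors, neither of which is $F$. The *branching depth* of an acyclic goal MDP is the largest number of forks on a path from $s_0$ to $T$.

**Theorem 4.3** *For instances of type A with branching depth $b$, the optimal stationary policy can be approximated within factor $2^b$. For every fixed $0<\delta<1$, approximation within factor $2^{(1-\delta)b}$ is NP-hard, even on instances with $b\ge(\log n)^2/361$.*

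**Proof** By dynamic programming over states and times, find a most probable single path, together with its actions, that reaches $T$ by time $h-1$. If there is no such path, every policy is optimal. Otherwise let $p$ be its probability. The path repeats no state, so some stationary policy takes its actions and has performance at least $p$.

Under any stationary policy, the paths from $s_0$ to $T$ form a binary tree that branches only at forks. There are at most $2^b$ of them, and each one that arrives in time has probability at most $p$. Hence $\mathrm{val}(M,h)\le2^bp$.

For hardness, use the type A instances from the proof of Theorem 4.2 with $\varepsilon=\delta/3$. Their forks are exactly at the chance nodes of $\mathcal N(G)$, so $b=k^2\ge(\log n)^2/361$. For large $k$, the quotient (4) exceeds $2^{(1-\delta)b}$. ∎

## 5 Policies with memory

One may try to avoid Theorem 4.2 by giving the computed policy some memory, while still comparing it only with the best stationary policy. Enough memory certainly helps. With $n$ memory states a policy can count the steps, and dynamic programming then achieves factor 1. In the network $\mathcal N(G)$ even one bit suffices, because it can record whether the run has passed the diagonal.

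A different network withstands memory. It plays many rounds of a projection game, and its weights check all the rounds at once.

**Lemma 5.1** *From a projection game $\Gamma$ and integers $k,\ell\ge1$ one can compute a network $\mathcal N$, in time and of size polynomial in $|\Gamma|$, $q^\ell$ and $(\ell q)^k$, with the following properties.*

1. *If $\mathrm{val}(\Gamma)=1$, then $\mathrm{bal}(\mathcal N,\pi)=1$ for some stationary policy $\pi$.*
2. *Every $m$-memory policy $\pi$ has $\mathrm{bal}(\mathcal N,\pi)\le(4m\cdot\mathrm{val}(\Gamma))^{k\ell}$.*

**Proof** A run consists of $k$ blocks of $\ell$ rounds. In each round the policy labels both ends of a random edge of $\Gamma$. The current node records the labels given to vertices of $V_2$ earlier in the block, as the leading digits of a number $P$ in base $q$.

To select one of $D$ items we use a complete binary tree with $2^{\lceil\log D\rceil}$ leaves, in which each item occupies one or two leaves. If the tree consists of chance nodes, each item has probability at most $2/D$.

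Put $W=k\ell q^{\ell+1}$. There is a subnetwork $(j,i,P)$ for each block $0\le j<k$, each round $1\le i\le\ell$, and each multiple $P$ of $q^{\ell-i+1}$ with $0\le P<q^\ell$. For $0\le a<q$ define
$$f_{i,P}(a)=\sum_{y=1}^{a}\bigl(P+yq^{\ell-i}\bigr),\qquad w_{j,i,P}(a)=f_{i,P}(a)+W(\ell q)^j\,a .$$
Note that $0\le f_{i,P}(a)<q^{\ell+1}$. The run starts in subnetwork $(0,1,0)$. In subnetwork $(j,i,P)$ it proceeds as follows.

1. Chance nodes select $v\in V_1$. Then choice nodes select $\sigma\in\Sigma$. Then chance nodes select a neighbor $v'$ of $v$. These three stages form one tree.
2. With $a=p_{vv'}(\sigma)$, an edge of weight $w_{j,i,P}(a)$ leads to the node $[j,i,P,v']$. This node does not depend on $v$ or $\sigma$.
3. From this node, a tree of choice nodes selects $b\in\{0,\dots,q-1\}$.
4. An edge of weight $-w_{j,i,P}(b)$ leads to subnetwork $(j,i+1,P+bq^{\ell-i})$ if $i<\ell$. If $i=\ell$, it leads to subnetwork $(j+1,1,0)$, or to the end node after the last block.

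All other weights are 0, and unreachable nodes are deleted. There are at most $k\ell q^\ell$ subnetworks, so the bounds on size and time hold. We call a round *won* if $a=b$.

**Claim 4** *A run is balanced iff all its rounds are won.*

A round that is won has weight 0. Conversely, consider a balanced run. Let $a_{ji}$, $b_{ji}$ and $P_{ji}$ be its values in round $i$ of block $j$, and write $f_{ji}=f_{i,P_{ji}}$. The weight of the run is $X+W\sum_j(\ell q)^jY_j$, where
$$X=\sum_{j,i}\bigl(f_{ji}(a_{ji})-f_{ji}(b_{ji})\bigr),\qquad Y_j=\sum_i(a_{ji}-b_{ji}).$$
Since $|X|<W$, we get $X=0$. Since $|Y_j|<\ell q$, successive reductions modulo $\ell q$ then give $Y_j=0$ for all $j$.

For each block define the slope $\theta_j=\frac12+\sum_ib_{ji}q^{\ell-i}$. Because $P_{ji}=\sum_{i'<i}b_{ji'}q^{\ell-i'}$, we have
$$P_{ji}+b_{ji}q^{\ell-i}\ <\ \theta_j\ <\ P_{ji}+(b_{ji}+1)q^{\ell-i}.$$
Let $\psi_{ji}(a)=f_{ji}(a)-\theta_ja$. The increment $\psi_{ji}(a)-\psi_{ji}(a-1)$ equals $P_{ji}+aq^{\ell-i}-\theta_j$. It is negative for $a\le b_{ji}$ and positive for $a>b_{ji}$. Thus $b_{ji}$ is the unique minimizer of $\psi_{ji}$. On the other hand,
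$$\sum_{j,i}\bigl(\psi_{ji}(a_{ji})-\psi_{ji}(b_{ji})\bigr)=X-\sum_j\theta_jY_j=0 .$$
All summands are nonnegative, so all are 0. Hence $a_{ji}=b_{ji}$ in every round. □

If $\mathrm{val}(\Gamma)=1$, take labelings $A_1,A_2$ that satisfy all edges. The stationary policy that selects $\sigma=A_1(v)$ and $b=A_2(v')$ wins every round. This proves property 1.

**Claim 5** *Conditioned on any history up to the start of a round, including the memory states, an $m$-memory policy wins that round with probability at most $4m\cdot\mathrm{val}(\Gamma)$.*

The history fixes the subnetwork $(j,i,P)$. Let $A_v$ be the distribution of $\sigma$ given that $v$ is selected. The neighbor $v'$ is drawn afterwards with fresh coins, and all vertices of $V_1$ have the same degree. Hence a triple $(v,\sigma,v')$ has probability at most $4A_v(\sigma)/|E|$.

Let $B_{v',\xi}$ be the distribution of $b$ when the policy is at $[j,i,P,v']$ in memory state $\xi$. Given this node and $\xi$, the choice of $b$ is independent of the past. We bound the conditional probability of each $\xi$ by 1. The probability of winning is then at most
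$$4\sum_{\xi}\ \frac1{|E|}\sum_{(v,v')\in E}\ \sum_{\sigma}A_v(\sigma)\,B_{v',\xi}\bigl(p_{vv'}(\sigma)\bigr).$$
For fixed $\xi$, the average over $E$ is the expected fraction of satisfied edges when all labels are drawn independently from the $A_v$ and the $B_{v',\xi}$. It is at most $\mathrm{val}(\Gamma)$, and there are $m$ values of $\xi$. □

Property 2 follows from Claim 4 by applying Claim 5 to the $k\ell$ rounds in turn. ∎

**Theorem 5.2** *The following hold for instances of either type, where performance is compared with that of the best stationary policy.*

1. *There is a constant $c>0$ such that, for every fixed $m$, approximation within factor $n^{c\log n/\log\log n}$ by $m$-memory policies is impossible unless* P = NP.
2. *For every rational $0<\beta<1$ there is $c_\beta>0$ such that approximation within factor $n^{c_\beta(\log n)^{1-\beta}}$ by policies with at most $2^{(\log n)^\beta}$ memory states is impossible unless* $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.

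**Proof** Let $\phi$ be a 3CNF formula of sufficiently large length $s$. Let $\tau\ge1$ and $B\ge\tau\log s$ be integers, to be chosen below. Take the game of Theorem 2.2, so that $q=2^\tau$, and put
$$\ell=\lceil B/\tau\rceil,\qquad k=\lceil B/\log(\ell q)\rceil,\qquad K=\tau k\ell .$$
Since $\tau,\ell,k\le B$, we have $q^\ell\le2^{2B}$, $(\ell q)^k\le2^{3B}$, and
$$\frac{B^2}{\tau+\log B}\ \le\ K\ \le\ B^3.\tag{5}$$
Apply Lemma 5.1 and then Lemma 3.1. This takes time $2^{O(B)}$ and gives an MDP with $\log n\le CB$, where $C\ge1$ is an absolute constant.

If $\phi$ is satisfiable, then $\mathrm{val}(M,h)\ge\rho$. Suppose that $\phi$ is unsatisfiable and that
$$4m\le2^{\gamma\tau/2}.\tag{6}$$
Then every $m$-memory policy for the network is balanced with probability at most $2^{-\gamma K/2}$. By (1), every $m$-memory policy for $M$ has performance at most $2\rho\,2^{-\gamma K/2}$. Hence an approximation within any factor less than $2^{\gamma K/2-1}$ decides whether $\phi$ is satisfiable.

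For part 1, choose a constant $\tau$ satisfying (6), and let $B=\tau\lceil\log s\rceil$. The reduction runs in polynomial time. For large $s$ we have $\tau\le\log B$, and (5) gives
$$\frac{\gamma K}2-1\ >\ \frac{\gamma B^2}{5\log B}\ \ge\ \frac{\gamma}{5C^2}\cdot\frac{(\log n)^2}{\log\log n}.\tag{7}$$
The last step uses $\log n\le CB$ and the fact that $y^2/\log y$ increases for $y\ge2$. So $c=\gamma/(5C^2)$ works for every $m$.

For part 2, let
$$B=\lceil\log s\rceil^{\lceil2/(1-\beta)\rceil},\qquad \tau=\Bigl\lceil\tfrac2\gamma\bigl((CB)^\beta+2\bigr)\Bigr\rceil .$$
Then $\tau\log s=O(B^{(1+\beta)/2})$, which is at most $B$ for large $s$. Every $m\le2^{(\log n)^\beta}$ satisfies (6). By (5), $K=\Omega(B^{2-\beta})$. Thus $\gamma K/2-1>c_\beta(\log n)^{2-\beta}$ for a suitable $c_\beta>0$. The whole decision procedure takes time $2^{O(B)}=2^{(\log s)^{O(1)}}$. ∎

The success probabilities in the instances above are very small, so those results concern relative error. If a single negative reward is allowed, the optimum can be made equal to 1.

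**Corollary 5.3** *There is a constant $c>0$ such that the following is NP-hard for every fixed $m$. Given an acyclic MDP with rewards in $\{-1,0,1\}$ and a horizon $h\le n$ for which every trajectory has total reward 0 or 1, distinguish between these cases:*

- *some stationary policy has performance 1;*
- *every $m$-memory policy has performance at most $n^{-c\log n/\log\log n}$.*

**Proof** Take the network used for part 1 of Theorem 5.2. Apply the type A construction of Lemma 3.1 with $u=1$ and without risky states, and insert a state with reward $-1$ between $T$ and $F$. A run of weight $w$ reaches $T$ at time $4\Lambda+w$. With horizon $4\Lambda+1$, its total reward is 1 if $w=0$ and is 0 otherwise. The performance therefore equals the probability of a balanced run.

For a satisfiable formula this is 1 under some stationary policy. For an unsatisfiable formula it is at most $2^{-\gamma K/2}$ under every $m$-memory policy. The bound $\log n\le CB$ still holds, so (7) completes the proof. ∎

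## 6 Conclusion

Stationary policies for finite-horizon processes remain hard to approximate when the controller sees the whole state and there is only one positive reward. The hardness factor is $n^{\Omega(\log n)}$. For acyclic goal MDPs its exponent is optimal as a function of the branching depth. We have not proved a matching algorithmic bound as a function of $n$ alone.

Two questions about memory remain. We do not know whether the factor $\log\log n$ in Theorem 5.2 can be removed. Nor do we know whether a polynomial ratio can be achieved with $n^\delta$ memory states for every $\delta>0$.
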